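# Polynomial-Time Linear Regression for Arbitrary Designs When Most Labels Are Shuffled at Random

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear regression with $n$ observations, $d$ predictors and $m$ outcomes when a uniformly random set of all but $h\le n/2$ responses is permuted uniformly at random. The design matrix is arbitrary, and $h$ and the noise level are known. Without noise, we restore in polynomial time the responses of all but $\widetilde O(dn^2/h^2)$ rows, even if $m=1$. Hence $\widetilde O(\sqrt{nd})$ correct matches suffice for exact recovery of the regression parameter, unless a proper subspace contains more than half of the predictors. If the responses are spread over $r$ dimensions, in a sense that can be checked on the data, these bounds improve to $\widetilde O(dn^2/(rh^2)+dn/h)$ and $\widetilde O(\sqrt{nd/r}+d)$. With Gaussian noise, the bound on the number of rows becomes a bound on a truncated prediction error. It does not involve leverage, conditioning or the size of the signal. A lower bound, valid when $h$ and $d$ are at most a small fraction of $n$ and $r\le d/2$ is an even divisor of $n$, shows that this error is optimal up to logarithms in the worst case over designs.

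## 1 INTRODUCTION

Consider two files that describe the same $n$ units. One holds predictors $x_1,\dots,x_n\in\mathbb R^d$ and the other holds responses in $\mathbb R^m$. The files have been merged, but most of the resulting pairs are wrong, and it is not known which. Problems of this type are studied under the names broken sample [5], regression after record linkage [19] and unlabeled sensing [26].

Slawski, Rahmani and Li [25] showed that a sparse representation of the data can separate correct pairs from mismatches even when mismatches are the majority. Their analysis assumes a Gaussian design and an orthonormal coefficient matrix, and their method relies on having many outcomes. They ask whether the regression parameter can be recovered when mismatches are many and outcomes are few. In their real-data experiment, a fixed data set has a random subset of its labels shuffled. For this shuffling mechanism, we answer their question without distributional assumptions on the design, and we quantify how much further outcomes help.

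**Model and Problem Statement.**
Let $X\in\mathbb R^{n\times d}$, with rows $x_i^\top$, and $B^*\in\mathbb R^{d\times m}$ be arbitrary. Unit $i$ has mean $\mu_i=B^{*\top}x_i$ and response $u_i=\mu_i+\sigma e_i$. The $e_i$ are the rows of a matrix $E$ with i.i.d. $N(0,1)$ entries, and $\sigma\ge0$.

Independently of $E$, a set $S\subset[n]$ of size $n-h$ is drawn uniformly, where $1\le h\le n/2$. The permutation $\pi$ is uniform on $S$ and is the identity elsewhere. We observe $X$ and $y_i=u_{\pi(i)}$, that is,
$$Y=\Pi^*(XB^*+\sigma E).\tag{1}$$
The numbers $h$ and $\sigma$ are known. We fix a failure probability $\delta\le1/2$ and put
$$\epsilon=h/n,\qquad \ell=\log(8nm/\delta),\qquad s=3\sigma\sqrt\ell .$$

For an arbitrary design, some rows must be given up. For example, two shuffled rows that each span a direction of their own cannot be told apart. We therefore use the truncated error
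$$\mathrm{Err}(\widehat B)=\sum_{i=1}^n\min\Big\{1,\ \frac{\|(\widehat B-B^*)^\top x_i\|_2^2}{m\sigma^2}\Big\}.$$
For $\sigma=0$, this is read as the number of wrong fitted values.

The benefit of several outcomes is measured as follows. Let $\bar y$ be the mean of the responses and $\widehat\Sigma=n^{-1}\sum_i(y_i-\bar y)(y_i-\bar y)^\top$. For $r>1$, put $M=r\widehat\Sigma+256\,ms^2I$ and $|v|_M=(v^\top M^{+}v)^{1/2}$, where $M^+$ is the pseudoinverse.

**Definition 1.** The responses are *$r$-spread* if $|y_i-y_j|_M^2\le\ell$ for all $i,j$, and for every $i$ at most $n/r$ indices $j$ satisfy $|y_i-y_j|_M\le1$. By convention, all responses are $1$-spread.

This property is unaffected by the shuffle and can be checked. For illustration, take a Gaussian design, $\sigma=0$, and $B^*$ of sufficiently large rank $\varrho$, with $n\gtrsim\varrho\ell$. Standard $\chi^2$ bounds show that the property then holds with high probability for $r=\varrho/8$, whatever the singular values of $B^*$.

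**Main Challenges.**
Least squares over permutations is NP-hard [21]. Some randomness in the shuffle is also needed for statistical reasons. If $d=m=1$ and the $x_i=\pm1$ are balanced, an adversary who moves half of the labels can make $B^*=1$ and $B^*=-1$ indistinguishable.

Three difficulties remain under (1).

1. Mismatched responses are the majority, and they are not centered at the regression function.
2. The responses may live on as many as $n$ different scales. An iterative method cannot afford fresh rows for each scale.
3. Disjoint sets of rows are dependent. If the response of unit $j$ shows up in one set, then row $j$ in the other set must be a mismatch.

**Proposed Approach and Contributions.**
Our results are expressed through
$$\nu=\frac nh+\frac{n^2}{rh^2}.$$
Under (1), with $r$-spread responses, we prove the following. The choice $r=1$ is always allowed.

- For $\sigma=0$, a polynomial-time algorithm restores all but $O(d\nu\ell^2)$ responses and names the rows it leaves out. If no proper subspace contains more than half of the $x_i$, it recovers $B^*$ exactly once $h\gtrsim\ell\sqrt{nd/r}+\ell^2d$ (Theorem 1).
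- For $\sigma>0$, it achieves $\mathrm{Err}(\widehat B)=O(d\nu\ell^3)$ (Theorem 2). Under a separation condition and a checkable condition on $X$, it also recovers $\Pi^*$ (Corollary 1).
- In the worst case over designs, every estimator has expected error $\gtrsim\min\{n,d\nu\}$. This holds when $h$ and $d$ are at most a small fraction of $n$, $r\le d/2$ is an even divisor of $n$, and $m=r-1$ (Theorem 3).

We represent most predictors as combinations of a few others, with small coefficients. Clipped and debiased responses of those few rows then halve the uncertainty about all remaining rows. Two further ideas make this work. The algorithm retains only decisions that are, with high probability, fixed functions of the unshuffled data, so it can reuse rows across scales. A comparison lemma then removes the dependence caused by the permutation.

**Related Work.**
The convex methods in [22, 23] are analyzed for Gaussian designs and a small fraction of mismatches. The one-step estimator in [27] assumes a random design, and with one outcome it requires $d=1$. The pseudo-likelihood in [24] is non-convex. For Gaussian designs, fully shuffled data can be handled efficiently without noise [14] or in low dimension [9]. Most of these results allow any fixed permutation, so they are not special cases of ours.

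The linear bias correction of Lahiri and Larsen [19] applies to any design. Its error scales with the signal and does not vanish at $\sigma=0$. The distribution-free bounds in [3], where a graph of candidate links is given, do not yield exact recovery either.

In robust regression, Diakonikolas, Park and Tzamos [7] obtain exact recovery for general designs from $\widetilde O(d^3)$ samples. They allow adversarial labels at random positions, but fewer than half of them. Hardt and Moitra [11] need an inlier fraction above $d/(d+m)$. List-decodable regression [17] tolerates a majority of outliers, under distributional assumptions and in time exponential in $n/h$. For additive corruptions independent of a well-spread design, about $\sqrt{nd}$ clean labels suffice [8]. This is conjectured to be the computational threshold in that model [4, 6]. Mismatch errors are not of this additive, independent form.

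Several of our tools have precedents. Lemma 1 averages volumetric spanners [12], built by the local search of [1]. The debiasing follows [18, 19]. Geometrically shrinking confidence regions appear in linear bandits [20] and private estimation [2]. Data reuse through reproducible outputs, and randomly shifted rounding, appear in [15]. Lemma 3 is related in spirit to the approximate independence of permutation mixtures [10], but it concerns adaptive queries to a partial shuffle.

## 2 APPROACH: SPARSE REPRESENTATION AND REFINEMENT

The letters $C,c$ denote absolute constants. Fix $r\ge1$ in advance. Set $p=1$ if $r<4$, and $p=\max\{1/r,\epsilon/2\}$ otherwise. Define
$$q=\lceil C_0\ell p/\epsilon^2\rceil,\qquad L=\lceil\log_2(2n)\rceil,\qquad L'=\lceil\log_2(9n^2e^{\ell})\rceil,\qquad N=C_1d\nu\ell^2 .$$
Here $C_0$ is a large constant. Since $p/\epsilon^2\le4\nu$, we can choose $C_1$ so that
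$$3dq\,(\lceil\ell\rceil+L+L')\le N/16.\tag{2}$$
Our algorithms leave out at most $N$ rows. If $N>n$, they leave out all rows and there is nothing to prove. We thus assume $N\le n$, which implies
$$n\ge C_0d\ell^2p/\epsilon^2,\qquad pn\ge\ell^2.\tag{3}$$

Running time counts arithmetic operations, including square roots and rounding, as well as comparisons and random draws. It does not depend on the magnitudes of the data.

Unlike the representation in [25], ours involves only the predictors.

**Lemma 1.** *Given vectors $\{v_i\}_{i\in U}$ in $\mathbb R^d$ and an integer $k\ge1$, a deterministic polynomial-time algorithm finds $J\subseteq U$ with $|J|\le3dk$, and coefficients such that for every $i\in U\setminus J$,*
$$v_i=\sum_{j\in J}a_{ij}v_j,\qquad \|a_i\|_2^2\le1/k,\qquad\|a_i\|_\infty\le1/k .$$

**Screening with several outcomes.**
Each row $i$ first receives a list $\mathcal L_i$ of at most $pn$ candidate responses, counted with multiplicity. If $p=1$, the list contains all responses and we put $J_0=\emptyset$.

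Otherwise, apply Lemma 1 to $\{x_i\}_{i\le n}$ with $k=q\lceil\ell\rceil$, and call the resulting set $J_0$. For $i\notin J_0$, compute
$$\widetilde u_i=\sum_{j\in J_0}a_{ij}\{\bar y+(y_j-\bar y)/\epsilon\}.$$
Let $\mathcal V$ consist of the vectors $M^+(y-y')/|y-y'|_M$ for distinct response values $y,y'$. Choose the response $y$ that minimizes $\max_{v\in\mathcal V}|v^\top(y-\widetilde u_i)|$, breaking ties lexicographically. The list $\mathcal L_i$ consists of the responses within $|\cdot|_M$-distance $1$ of $y$.

**Lemma 2.** *Let $p<1$. Fix $E$ such that the responses are $r$-spread and $\|\sum_{j\in J_0}a_{ij}u_j-u_i\|_\infty\le2s$ for all $i\notin J_0$. With probability at least $1-e^{-2\ell}$, we have $u_i\in\mathcal L_i$ for all $i\notin J_0$.*

We then say that screening succeeds. For $p=1$ it always does.

The next subroutine improves a set of guesses $c_i$. It reads the responses through a map $\psi$, which is either the identity or a coordinatewise rounding. We write $z_i=\psi(u_i)$, and $\mathrm{clip}$ denotes truncation to $[-1,1]$.

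---

**Algorithm 1** Refinement

**Input:** Rows $U_0\subseteq[n]\setminus J_0$, scales $w_i>0$, centers $c_i^0\in\mathbb R^m$, a map $\psi$, and a schedule $(q_t,\rho_t)_{t\le T}$ with $q_t\ge q$ and $|J_0|+3d\sum_tq_t\le n/4$.

For $t=1,\dots,T$:

**1. Sparse Representation:** Apply Lemma 1 with $k=q_t$ to $\{x_i/w_i\}_{i\in U_{t-1}}$, obtaining $J_t$ and $(a_{ij})$. Put $U_t=U_{t-1}\setminus J_t$.

Carry out steps 2 and 3 separately for each of the $m$ coordinates, whose index we suppress.

**2. Symbols:** For $j\in J_t$, let $f_j(y)=\frac12\,\mathrm{clip}\big((\psi(y)-c_j^{t-1})/(\rho_tw_j)\big)$. If $y_j\in\mathcal L_j$, draw $o_j=\pm1$ with probabilities $(1\pm f_j(y_j))/2$. Otherwise, draw $o_j=\pm1$ with probabilities
$$\lambda_\pm=\frac{pn-\sum_{y\in\mathcal L_j}(1\pm f_j(y))/2}{n-|\mathcal L_j|},$$
and $o_j=0$ with the remaining probability. Put $\bar o_j=n^{-1}\sum_kf_j(y_k)$ if $p=1$, and $\bar o_j=0$ otherwise.

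**3. Update:** For $i\in U_t$, set
$$c_i^t=w_i\sum_{j\in J_t}a_{ij}\Big(\frac{c_j^{t-1}}{w_j}+\frac{2\rho_t}{\epsilon}\big(o_j-(1-\epsilon)\bar o_j\big)\Big).$$

---

**Rationale.**
If $p<1$, then $p\le1/4$ and $|\mathcal L_j|\le pn$, so $\lambda_\pm\ge0$ and $\lambda_++\lambda_-\le1$. These probabilities make a uniformly drawn response produce the symbols $(-1,0,1)$ with law $(p,1-2p,p)$, *whatever the list is*. Short lists thus reduce the variance, while their dependence on $\pi$ is hidden from the later steps.

The following lemma compares the symbols with those of a model in which mismatches are independent.

**Lemma 3.** *Let $pn\ge\ell$. Fix a family $\mathcal C$ of at most $n^2$ subsets of $[n]$, each of size at most $pn$. Fix a set of rows $J_0$ and further distinct rows $j_1,j_2,\dots$, at most $n/4$ rows in all. At step $t$, a symbol $o_t$ from an alphabet of size at most three is drawn from $\kappa_t(\cdot\mid\pi(j_t))$, where the kernel $\kappa_t$ is determined by $\pi|_{J_0}$ and the earlier symbols. Put $\bar\kappa_t=n^{-1}\sum_k\kappa_t(\cdot\mid k)$ and assume:*

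*(a) each function $k\mapsto\kappa_t(o\mid k)$ is a constant plus a linear combination of indicators of sets in $\mathcal C$, with absolute coefficients summing to at most $2$;*

*(b) $\bar\kappa_t(o)\ge p/4$ for every symbol $o$;*

*(c) $\bar\kappa_t$ and $\kappa_t(\cdot\mid j_t)$ are determined by the earlier symbols alone.*

*Let $\mathbf Q$ be the law under which $o_t$, given the earlier symbols, is drawn from $\epsilon\,\kappa_t(\cdot\mid j_t)+(1-\epsilon)\bar\kappa_t$. Then every event $\mathcal E$ concerning the symbols satisfies*
$$\mathbf P(\mathcal E)\le e^{-6\ell}+e^{C\ell}\,\mathbf Q(\mathcal E)^{1/2}.$$

Under $\mathbf Q$, each update is a sum of conditionally independent terms. This gives the following guarantee.

**Proposition 1.** *Fix $E$ such that the responses are $r$-spread, and fix the input of Algorithm 1. Outside an event of probability $e^{-4\ell}$, the following holds for every $t$ if screening succeeds. If $\|c_j^{t-1}-z_j\|_\infty\le\rho_tw_j$ for all $j\in J_t$, then*
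$$\Big\|c_i^t-w_i\sum_{j\in J_t}a_{ij}\frac{z_j}{w_j}\Big\|_\infty\le\frac{\rho_tw_i}{8}\sqrt{\frac q{q_t}}\qquad\text{for all }i\in U_t.\tag{4}$$

The input in Proposition 1 must not depend on $\pi$, so refined centers cannot be fed into another call. We use them only to decide on which side of a gap in the data each $z_i$ lies, and then discard them. The correct decisions do not depend on $\pi$.

To define the gaps, build a binary tree of *cells*. Its root is the set of values $\psi(y_1),\dots,\psi(y_n)$. A cell of $\ell_\infty$-diameter $w>0$ is split along the first coordinate that has range $w$, at the first largest gap in that coordinate. This gap has length at least $w/(n-1)$. The tree is unaffected by the shuffle.

---

**Algorithm 2** Locating the responses

**Input:** A map $\psi$ and a tolerance $\eta\ge0$.

**Data Preparation:** Run the screening step. Place every row outside $J_0$ at the root.

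**1. Active Rows:** Let $w_i$ be the diameter of the cell of row $i$, and $c_i^0$ its lexicographically smallest point. Call $i$ *active* if $w_i>8n^2\eta$. If at most $3dqL$ rows are active, stop and return the set $U$ of inactive rows outside $J_0$, together with their points $c_i^0$.

**2. Descent:** Run Algorithm 1 on the active rows with $T=L$, $q_t=q$ and $\rho_t=2^{1-t}$. Move each $i\in U_L$ to the child cell that lies on the same side of the gap's midpoint as $c_i^L$. Go to step 1.

---

For $\sigma=0$, take $\psi$ to be the identity and $\eta=0$. Put $A=[n]\setminus U$ and $\widehat\mu_i=c_i^0$. Let $\widehat B$ be a least squares fit of $\widehat\mu_i$ on $x_i$ over $i\notin A$.

**Theorem 1.** *Consider model (1) with $\sigma=0$, known $h\le n/2$, and any $X,B^*$ for which the responses are $r$-spread. The procedure runs in polynomial time and $|A|\le N=C_1d\nu\ell^2$. With probability at least $1-\delta$,*
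$$\widehat B^\top x_i=\widehat\mu_i=\mu_i\qquad\text{for all }i\notin A .$$
*In particular, if no proper subspace of $\mathbb R^d$ contains more than half of the $x_i$ and*
$$h\ge C\big(\ell\sqrt{nd/r}+\ell^2d\big),$$
*then $\widehat B=B^*$ with probability at least $1-\delta$.*

With one outcome and $\delta=1/n$, this requires of the order of $\sqrt{nd}\,\log n$ correct matches. With $r\ge n/d$, it requires $O(d\ell^2)$. That is within logarithms of the $d$ pairs needed to solve for $B^*$ when the correct pairs are known.

If $h$ is unknown, one can try every value and keep the outputs for which $X\widehat B$ is a rearrangement of $Y$. Under the exact recovery conditions of Theorem 1, this finds $B^*$ whenever it is the only such matrix.

**Extension to the noisy case.**
With noise, the tree would depend on $E$. Rounding to a coarse random grid prevents this. One further call of Algorithm 1 then goes from the grid scale down to the noise level and below.

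---

**Algorithm 3** Estimation of $B^*$ with noise

**1. Coarse Location:** Put $\eta=se^{\ell}$ and draw $\zeta$ uniformly from $[0,1)$. Let $\psi$ round each coordinate down to the grid $\eta(\mathbb Z+\zeta)$. Run Algorithm 2 to obtain $U$ and $(c_i^0)$.

**2. Refinement:** Put $R=9n^2\eta$, and let $K\ge0$ be the largest integer with $3dq\,2^{K+1}\le n/8$. Run Algorithm 1 from $U$ and $(c_i^0)$ on the unrounded responses, with
$$w_i=1,\qquad T=L'+K,\qquad \rho_t=\max\{2^{1-t}R,\,4s\},\qquad q_t=2^{\max\{t-L',0\}}q .$$

**3. Output:** Put $A=[n]\setminus U_{L'}$. For $i\notin A$, let $\widehat\mu_i$ be the last center computed for row $i$. Return a least squares fit $\widehat B$ of $\widehat\mu_i$ on $x_i$ over $i\notin A$.

---

**Theorem 2.** *Consider model (1) with known $\sigma>0$, known $h\le n/2$, and any $X,B^*$. Algorithm 3 runs in polynomial time. With probability at least $1-\delta$, the following holds if the responses are $r$-spread:*
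$$|A|\le N,\qquad\max_{i\notin A}\|\widehat\mu_i-\mu_i\|_\infty\le s,\qquad\sum_{i\notin A}\|(\widehat B-B^*)^\top x_i\|_2^2\le C\sigma^2m\,d\nu\ell^3 .$$
*In particular, $\mathrm{Err}(\widehat B)\le Cd\nu\ell^3$.*

Suppose that the returned set satisfies the checkable condition
$$X_{A^c}^\top X_{A^c}\succeq\tfrac12X^\top X,\tag{5}$$
where $X_{A^c}$ consists of the rows outside $A$. Then Theorem 2 bounds the usual prediction error:
$$\frac1n\|X(\widehat B-B^*)\|_F^2\le C\ell^3\,\frac{\sigma^2md}{h}\Big(1+\frac{n}{rh}\Big).$$
For $r\ge n/h$, this is the rate of least squares on $h$ correctly matched pairs, up to the factor $\ell^3$.

## 3 PERMUTATION RECOVERY

As in [25], the fitted values can be used to estimate $\Pi^*$. Put $\gamma=\min_{i\ne j}\|\mu_i-\mu_j\|_\infty$. We use two passes, with distances measured in $\|\cdot\|_\infty$.

The first pass assigns to each row $i\notin A$ the response nearest to $\widehat\mu_i$. The second pass fits least squares to these pairs and assigns to every row the response nearest to its new fitted value.

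**Corollary 1.** *In the setting of Theorem 1 or 2, let $\gamma>15\sigma\sqrt\ell$. With probability at least $1-\delta$, the following holds if the responses are $r$-spread. The first pass gives every row outside $A$ its own response. If (5) also holds, the second pass recovers $\Pi^*$.*

For $m=1$, the requirement on $\gamma$ has the same order as the one in [25, Lemma 1], which assumes that $B^*$ is known. For $m>1$ it is more restrictive, because that lemma measures separation in the Euclidean norm.

## 4 LOWER BOUND

Both terms of $\nu$ are needed, regardless of computational cost.

**Theorem 3.** *There is a constant $c>0$ with the following property. Let $r\ge2$ be an even divisor of $n$, and let $m=r-1$, $2r\le d\le cn$, $1\le h\le cn$ and $\sigma\ge0$. There exist a design $X\in\{0,1\}^{n\times d}$ and a finite set $\mathcal B$ of parameters, each giving $r$-spread responses with probability at least $1-\delta$, such that every estimator satisfies*
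$$\max_{B^*\in\mathcal B}\mathbf E\,\mathrm{Err}(\widehat B)\ge c\min\{n,\ d\nu\}.$$

The case $r=2$ has one outcome and matches the upper bound that needs no condition on the responses. In the stated range, the error bounds of Theorems 1 and 2 are therefore optimal up to factors $\ell^2$ and $\ell^3$. If moreover $h\le\sqrt{nd/r}+d$, the error is of order $n$. This is a worst-case statement, and particular designs can be easier [14, 26].

## 5 CONCLUSION

Under a uniformly random partial shuffle, neither a Gaussian design nor many outcomes are needed to tolerate a fraction of mismatches close to one. Spread outcomes reduce the number of correct matches that we need from about $\sqrt{nd}$ to about $\sqrt{nd/r}+d$. In the range covered by Theorem 3, a polynomial-time method attains the optimal worst-case error up to logarithms.

Our results need the shuffle to be uniform and, apart from the remark after Theorem 1, need $h$ to be known. The constants are large, and we make no claim about practical performance. It remains open whether the set of correct matches may be chosen adversarially, and whether Definition 1 can be replaced by general position of the responses.

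## Appendix

We use Bernstein's inequality in the following form. A sum of independent centered terms, bounded by $b$ and with total variance at most $v$, exceeds $\theta$ in absolute value with probability at most $2\exp\{-\theta^2/(2v+2b\theta/3)\}$.

The same bound, with $v$ and $b$ computed as for independent draws, holds for sampling without replacement [13, Theorem 4]. It also holds for a centered sum $\sum_ja_jg_{\tau(j)}$ with $\tau$ a uniform permutation and all $a_j$ of one sign, because permutation distributions are negatively associated [16].

**Proof of Lemma 1.** Consider $k=1$, following [1]. If $|U|\le3d$, take $J=U$. Otherwise, work in the span of the vectors, whose dimension $d'$ we may assume positive. Run Gram–Schmidt, always selecting the vector with the largest residual, and let $b_1,\dots,b_{d'}$ be the residual norms. Extend the selected vectors to a set $J$ of size $3d$, and put $G=\sum_{j\in J}v_jv_j^\top$. Then $\det G\ge\prod_tb_t^2$.

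In the Gram–Schmidt basis, the $t$-th coordinate of every vector is at most $b_t$ in absolute value. By Hadamard's inequality, every set of size $3d$ has $\det G\le(3d)^{d'}\prod_tb_t^2$.

Suppose that some $i\notin J$ has $v_i^\top G^{-1}v_i>1$. Adding $i$ more than doubles the determinant. The leverage scores of the enlarged set sum to $d'$, so one of them is below $1/3$. Deleting that element retains more than $2/3$ of the determinant. Each such swap gains a factor $4/3$, so the process stops after $O(d\log(3d))$ swaps. At that point, $a_{ij}=v_j^\top G^{-1}v_i$ represents $v_i$, and $\|a_i\|_2^2=v_i^\top G^{-1}v_i\le1$.

For general $k$, extract $k$ such sets one after another, each from the remaining vectors, and average the $k$ representations. ∎

**Proof of Lemma 2.** It suffices to show that $|v^\top(\widetilde u_i-u_i)|\le1/2$ for all $i\notin J_0$ and $v\in\mathcal V$. Indeed, the chosen response $y$ then satisfies $|v^\top(y-u_i)|\le1$ for all $v\in\mathcal V$. If $y\ne u_i$, the vector $v$ built from this pair gives $|y-u_i|_M\le1$.

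Fix $i$ and $v$. Write $a_j=a_{ij}$, extended by zero outside $J_0$, and put $g_k=v^\top(u_k-\bar y)$. Since $v^\top Mv=1$, Definition 1 gives
$$\sum_kg_k=0,\qquad \frac1n\sum_kg_k^2\le\frac1r\le p,\qquad|g_k|\le\sqrt\ell .$$
Let $\bar g_S$ be the mean of $g$ over $S$. Then
$$v^\top(\widetilde u_i-u_i)=v^\top\Big(\sum_ja_ju_j-u_i\Big)+\frac{W_1+W_2+W_3}{\epsilon},$$
where
$$W_1=\sum_ja_jg_j(1_{j\notin S}-\epsilon),\qquad W_2=\sum_{j\in S}a_j(g_{\pi(j)}-\bar g_S),\qquad W_3=\bar g_S\sum_{j\in S}a_j .$$
The first term vanishes if $s=0$. Otherwise it is at most $2s\sqrt m\,\|v\|_2\le1/8$ in absolute value.

The sum $W_1$ is a centered sample of size $h$ without replacement. Condition on $S$ for $W_2$, and split it according to the sign of $a_j$. Recall that $\|a\|_2^2$ and $\|a\|_\infty$ are at most $1/(q\ell)$, that $\epsilon\le2p$, and that $|S|\ge n/2$. Each of the three resulting sums therefore has variance parameter at most $2p/q$ and terms bounded by $2/q$. Each exceeds $\epsilon/16$ in absolute value with probability at most $2e^{-cC_0\ell}$.

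By Bernstein's inequality and $pn\ge\ell^2$, we have $|\bar g_S|\le C\sqrt{p\ell/n}$ except with probability $e^{-6\ell}$. Also $\|a\|_1\le\sqrt{3d}$ by Cauchy–Schwarz. For large $C_0$, (3) then gives $|W_3|\le\epsilon/16$.

The total is at most $1/8+4/16<1/2$. A union bound over at most $n^3$ pairs $(i,v)$ finishes the proof. ∎

**Proof of Lemma 3.** Generate $(S,\pi)$ as follows. Draw a uniformly random sequence $(k_1,\dots,k_{n-h})$ of distinct units, and let $S$ be its set of entries. Order the rows with $J_0$ first, then $j_1,j_2,\dots$, then the rest. The rows of $S$, in this order, receive $k_1,k_2,\dots$.

Let $D_t$ be the set of entries not yet dealt before step $t$. It is one of the tails $\{k_{a+1},\dots,k_{n-h}\}$ with $a\le n/4$. For fixed $a$, this tail is a uniform subset of $[n]$ of size at least $n/4$. Apply Bernstein's inequality to each tail and each member of $\mathcal C$. Except with probability $e^{-6\ell}$,
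$$\Big|\frac{|D_t\cap F|}{|D_t|}-\frac{|F|}n\Big|\le C\sqrt{p\ell/n}\qquad\text{for all }t\text{ and all }F\in\mathcal C .$$
Let $\kappa_t^D$ be the average of $\kappa_t(\cdot\mid k)$ over $k\in D_t$. On this event, (a) and (b) give
$$\chi_t^2:=\sum_o\frac{(\kappa_t^D(o)-\bar\kappa_t(o))^2}{\bar\kappa_t(o)}\le\frac{C'\ell}{n}.$$
Hence the event $\mathcal G=\{\sum_t\chi_t^2\le C'\ell\}$ has $\mathbf P(\mathcal G^c)\le e^{-6\ell}$.

Now reveal $S$ and $\pi|_{J_0}$, followed by the pairs $(o_t,\pi(j_t))$ in order. If $j_t\in S$, the conditional law of $o_t$ given the past is $\kappa_t^D$. Define a law $\widetilde{\mathbf P}$ by changing only these steps. It draws $o_t$ from $\bar\kappa_t$, and then draws $\pi(j_t)$ from its $\mathbf P$-conditional law given the past and $o_t$. If that law is undefined, it draws uniformly from $D_t$. The likelihood ratio is
$$Z=\frac{d\mathbf P}{d\widetilde{\mathbf P}}=\prod_{t:\,j_t\in S}\frac{\kappa_t^D(o_t)}{\bar\kappa_t(o_t)} .$$
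Under $\widetilde{\mathbf P}$, the factor at step $t$ has conditional second moment $1+\chi_t^2$, and $\chi_t^2$ is determined by the past. Therefore $\widetilde{\mathbf E}\big[Z^2\prod_{t:j_t\in S}(1+\chi_t^2)^{-1}\big]=1$, and so $\widetilde{\mathbf E}[Z^21_{\mathcal G}]\le e^{C'\ell}$. By Cauchy–Schwarz,
$$\mathbf P(\mathcal E\cap\mathcal G)\le e^{C'\ell/2}\,\widetilde{\mathbf P}(\mathcal E)^{1/2}.$$

By (c), the symbols have a simple law under $\widetilde{\mathbf P}$ given $S$. Conditionally on the earlier symbols, $o_t$ is drawn from $\bar\kappa_t$ if $j_t\in S$, and from $\kappa_t(\cdot\mid j_t)$ otherwise. If each row were placed outside $S$ independently with probability $\epsilon$, this rule would produce exactly $\mathbf Q$. Our $S$ is such a set conditioned on $|S^c|=h$. Since $h$ is the mode of $\mathrm{Bin}(n,\epsilon)$, this condition has probability at least $1/(n+1)$. Thus $\widetilde{\mathbf P}(\mathcal E)\le(n+1)\mathbf Q(\mathcal E)$. ∎

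**Proof of Proposition 1.** For the analysis, replace every list that misses $u_j$ by the responses within $|\cdot|_M$-distance $1$ of $u_j$. This changes nothing when screening succeeds, and the lists remain functions of $\pi|_{J_0}$. The sets $J_t$ and the coefficients are fixed by the input.

Fix one coordinate and apply Lemma 3 to its symbols. Let $\mathcal C$ consist of the sets $\{k:u_k\in\mathcal L,\ z_k\ge z_{k'}\}$, where $\mathcal L$ ranges over the at most $n$ possible lists and $k'\in[n]$. Each kernel is constant off the list and monotone in $z_k$ on it, which gives (a).

If $p=1$, the alphabet is $\{\pm1\}$, and (b) and (c) are immediate. If $p<1$, the average kernel is $(p,1-2p,p)$, which gives (b). A row's own response yields $\pm1$ with probabilities $(1\pm f_j(u_j))/2$. The centers, and hence the $f_j$, depend only on earlier symbols of this coordinate. This gives (c).

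Put $\xi_j=o_j-\epsilon f_j(u_j)-(1-\epsilon)\bar o_j$. Under $\mathbf Q$ and given the earlier rounds, the $\xi_j$ for $j\in J_t$ are independent and centered. They are bounded by $2$ and have variance at most $4p$. Let $\theta_t=(\epsilon/16)\sqrt{q/q_t}$, which is at most $p/8$. Bernstein's inequality gives
$$\mathbf Q\Big(\Big|\sum_{j\in J_t}a_{ij}\xi_j\Big|>\theta_t\Big)\le2\exp\Big(-\frac{q_t\theta_t^2}{9p}\Big)\le2e^{-C_0\ell/2304}.$$
Take a union bound over at most $n^2$ pairs $(i,t)$, apply Lemma 3, and sum over the $m$ coordinates. The constant in Lemma 3 does not depend on $C_0$. For large $C_0$, the total probability is thus at most $2me^{-6\ell}\le e^{-4\ell}$.

If $|c_j^{t-1}-z_j|\le\rho_tw_j$, then no clipping occurs in $f_j(u_j)$. The bracket in step 3 then equals $z_j/w_j+2\rho_t\xi_j/\epsilon$. The left side of (4) is therefore at most $2\rho_tw_i\theta_t/\epsilon$, as claimed. ∎

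**Proof of Theorem 1.** We analyze Algorithm 2 for general $\eta$, since this is needed for Theorem 2. Fix $E$ and $\psi$ such that the responses are $r$-spread and $\|z_i-\mu_i\|_\infty\le\eta$ for all $i$. If $p<1$, assume also the hypothesis of Lemma 2. All of this holds in the setting of Theorem 1.

Each call of Algorithm 1 uses at most $3dqL$ active rows, so at least one row descends. The tree has depth less than $n$. Hence there are at most $n^2$ calls, and each is admissible by (2).

Define the *ideal run* as the one in which every $i\in U_L$ moves to the child containing $z_i$. The inputs of its calls depend only on $X$ and $(z_i)$, and not on $\pi$. If the actual run ever leaves the ideal run, it first does so in a call whose input is one of these fixed inputs. By Lemma 2 and Proposition 1, except with probability $e^{-2\ell}+n^2e^{-4\ell}\le2e^{-2\ell}$, screening succeeds and the conclusion of Proposition 1 holds in every such call.

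In such a call, we claim that
$$\|c_i^t-z_i\|_\infty\le2^{-t}w_i\qquad\text{for all }i\in U_t,\ 0\le t\le L.$$
For $t=0$, this holds because both points lie in the cell. Suppose that it holds for $t-1$. Then (4) applies, with right side $2^{-t-2}w_i$. By Lemma 1, $\mu_i=w_i\sum_ja_{ij}\mu_j/w_j$. All active rows have $w_j>8n^2\eta$, and $\|a_i\|_1+1\le n$. Therefore
$$\Big\|w_i\sum_ja_{ij}\frac{z_j}{w_j}-z_i\Big\|_\infty\le\frac{w_i(\|a_i\|_1+1)}{8n^2}\le\frac{w_i}{8n}\le2^{-t-1}w_i ,$$
where the last step uses $2^L<4n$. Adding the two bounds proves the claim.

At $t=L$, the error is at most $w_i/(2n)$, which is less than half of the gap. Every decision is thus correct, and the actual run equals the ideal run.

For $\eta=0$, the cells of inactive rows are singletons, so $\widehat\mu_i=\mu_i$. By (2), $|A|\le|J_0|+3dqL\le N$. Under the last condition of the theorem, $N<n/2$. The rows outside $A$ then span $\mathbb R^d$, and $\widehat B=B^*$. ∎

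**Proof of Theorem 2.** Consider the ideal run of Algorithm 2 for the values $\psi(\mu_i)$. Its output depends only on $X$, $B^*$ and $\zeta$. The same is true of the sets and coefficients that step 2 of Algorithm 3 computes from this output. In particular, they are independent of $E$.

Except with probability $6n^2me^{-9\ell/2}\le e^{-2\ell}$, we therefore have
$$\|\sigma e_i\|_\infty\le s,\qquad\Big\|\sum_ja_{ij}\sigma e_j\Big\|_\infty\le s\|a_i\|_2\tag{6}$$
for all rows and for all coefficient vectors of that step and of screening. Except with probability $2snm/\eta=\delta/4$, no coordinate of any $\mu_i$ lies within $s$ of a grid point.

Fix $(E,\zeta)$ with these properties and with $r$-spread responses. Then $\psi(u_i)=\psi(\mu_i)$ for all $i$, and (6) gives the hypothesis of Lemma 2. By the preceding proof, Algorithm 2 follows the ideal run except with probability $2e^{-2\ell}$. The final call then has a fixed input, so Proposition 1 applies to it with $z_i=u_i$. The total failure probability is at most $\delta/4+4e^{-2\ell}\le\delta/2$.

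Initially, $\|c_i^0-u_i\|_\infty\le8n^2\eta+\eta\le\rho_1$. Suppose that $\|c_j^{t-1}-u_j\|_\infty\le\rho_t$ on $U_{t-1}$. Using (4), (6), $s\le\rho_t/4$ and $q\ge4$, we obtain for $i\in U_t$
$$\|c_i^t-\mu_i\|_\infty\le\frac{\rho_t}8\sqrt{\frac q{q_t}}+\frac s{\sqrt{q_t}}\le\frac{\rho_t}4\sqrt{\frac q{q_t}} .$$
Hence $\|c_i^t-u_i\|_\infty\le\rho_t/2\le\rho_{t+1}$, and the induction continues. Since $\rho_t=4s$ for $t\ge L'$,
$$\|c_i^{L'+b}-\mu_i\|_\infty\le s\,2^{-b/2}\qquad(i\in U_{L'+b},\ 0\le b\le K).$$

For $b<K$, at most $3dq\,2^{b+1}$ rows receive their last center in round $L'+b$. The maximality of $K$ gives $n2^{-K}<96dq$. Consequently,
$$\sum_{i\notin A}\|\widehat\mu_i-\mu_i\|_2^2\le(6K+96)\,dq\,ms^2\le C\sigma^2m\,d\nu\ell^3 .$$
Least squares projects onto the column space of $X_{A^c}$, which contains the true means, so it does not increase this error. Finally, $|A|\le|J_0|+3dq(L+L')\le N$ by (2). ∎

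**Proof of Corollary 1.** Note that $\gamma>5s$. On the events of the preceding proofs, $\widehat\mu_i$ is within $2s$ of $u_i$ and farther than $3s$ from every other response. Hence the first pass is correct.

On these events, $A$ equals a set that is independent of $E$. If this set satisfies (5), consider least squares on the pairs $(x_i,u_i)$, $i\notin A$. At any row $i$, each coordinate of its error is centered Gaussian with variance $\sigma^2x_i^\top(X_{A^c}^\top X_{A^c})^+x_i\le2\sigma^2$. Except with probability $2nme^{-9\ell/2}\le\delta/2$, all these errors are at most $\sqrt2\,s$. Since $2(1+\sqrt2)s<\gamma$, the second pass is correct. ∎

**Proof of Theorem 3.** *Construction.* Take the $r$ vertices of a regular simplex in $\mathbb R^{r-1}$ as *labels*. Let $g=\lfloor c_1\min\{\nu,n/d\}\rfloor$ for a small constant $c_1$. If $c\le c_1$, then $g\ge1$.

Split the units into $r/2$ equal blocks and give each block two labels of its own. Divide each block into $\lfloor d/r\rfloor-1$ *pairs* of groups of size $g$, and two further groups of equal size. There are at most $d$ groups and at least $d/6$ pairs. Let $x_i$ be the indicator vector of the group of unit $i$, padded with zeros.

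In each block, the two further groups receive the two labels in a fixed order. Each pair receives them in either order. These choices form $\mathcal B$. Under every choice, each label is the mean of exactly $n/r$ units.

For $\sigma=0$, distinct labels have $|\cdot|_M^2$-distance $2\in(1,\ell)$, so the responses are $r$-spread. For $\sigma>0$, take the simplex large. By continuity, the responses are then $r$-spread whenever $\max_i\|\sigma e_i\|_\infty\le s$. We also take the edge length to be at least $2\sigma\sqrt m$.

We show below that two parameters differing in one pair give data laws at total variation distance $\mathrm{TV}\le1/2$. For any fitted value in that pair, the truncated errors under the two parameters sum to at least $1$. Under the uniform prior on $\mathcal B$, each row in a pair therefore has expected error at least $1/4$. The total is at least $dg/12$, which proves the theorem.

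*Likelihood ratio.* Noisy data can be simulated from noiseless data, so let $\sigma=0$. Reveal in addition the number $h_b$ of units outside $S$ with label $b$, for every $b$. Let $\alpha_b$ be the number of rows with true label $b$ that also show label $b$. The joint probability of the observations is
$$\binom nh^{-1}\frac{\prod_b(n/r-h_b)!}{(n-h)!}\ \prod_b\binom{\alpha_b}{h_b}.$$

Reversing one pair replaces $\alpha_b$ by $\alpha_b-\Delta_b$ for its two labels. Here $\Delta_b$ is the number of occurrences of $b$ in the group of the pair whose true label is $b$, minus the number in the other group.

For $0\le\Delta\le\alpha$, the ratio $\binom{\alpha-\Delta}{k}/\binom\alpha k$ is the probability that a random $k$-subset avoids $\Delta$ given elements. It is thus at least $1-\Delta k/\alpha$. With $0/0=0$ and $\Delta_b^+=\max\{\Delta_b,0\}$, it follows that
$$\mathrm{TV}\le\sum_b\mathbf E\min\{1,\ \Delta_b^+h_b/\alpha_b\},\tag{7}$$
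where the sum runs over the two labels.

*Case 1: $\epsilon r\ge1$ or $n<640r^2$.* We have $h_b\le\alpha_b$ and $\mathbf E\Delta_b^+\le g(\epsilon+2/r)$. If $\epsilon r\ge1$, then $g\le2c_1/\epsilon$. Otherwise, $\epsilon<1/r$ and $g\le c_1n/(2r)\le320c_1r$. In both situations, (7) is at most $Cc_1$.

*Case 2: $\epsilon r<1$ and $n\ge640r^2$.* Now $g\le2c_1/(r\epsilon^2)$. By Markov's inequality, $h_b\le40h/r$ except with probability $1/40$. This bound is at most $n/(2r)$ if $c\le1/80$.

Given such an $S$, the count $\alpha_b-h_b$ is hypergeometric. Its mean is at least $n/(4r^2)\ge160$, and its variance is at most its mean. By Chebyshev's inequality, $\alpha_b\ge n/(8r^2)$ except with probability $1/40$. Thus $h_b/\alpha_b\le320\epsilon r$ except with probability $1/20$.

Given $S$, the mean of $\Delta_b$ is at most the number of rows of the pair that lie outside $S$. Its random part is the difference of two hypergeometric counts, each with variance at most $2g/r$. Hence $\mathbf E\Delta_b^+\le2\epsilon g+3\sqrt{g/r}$, and (7) is at most
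$$\frac1{10}+640\,\epsilon r\big(2\epsilon g+3\sqrt{g/r}\big)\le\frac1{10}+C\sqrt{c_1}.$$
For small $c_1$, both cases give $\mathrm{TV}\le1/2$. ∎
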